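\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\Large\bf Explicit Almost Cover-Free Codes and Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad In an almost cover-free (CF) $(s,\ell)$-code, the disjunctive sum of almost any $s$ codewords covers no conjunction of $\ell$ other codewords. Random coding shows that such codes exist with a rate of the optimal order $s^{-\ell}$. We ask whether the random coding bound can be attained by {\em explicit} codes, in which a codeword is computed from its index deterministically, in time polynomial in the code length. For fixed $\ell$ and $s\to\infty$ the answer is yes. We construct explicit codes for all sufficiently large $s$ and all code sizes, and their rate asymptotically exceeds the bound of D'yachkov, Vorobyev, Polyanskii and Shchukin. For any fixed $s$ and $\ell$ and any fixed rate below $1/(s\ell)$, we also construct explicit almost CF designs with exponentially small error probability and a decoding time polynomial in the length. In particular, the capacity of such designs is $1/(s\ell)$, as those authors conjectured.

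\medskip
{\sl Index terms}.\quad {\sf Almost cover-free codes and designs, group testing for complexes, explicit constructions, capacity, algebraic geometry codes, character sums, list recovery}.

\section{Statement of Problem and Results}

\subsection{Notations and Definitions}

We write $\eq$ for equality by definition, $[n]\eq\{1,\dots,n\}$, and $\F_q$ for the field with $q$ elements. A {\em code} $X$ of length $N$ and size $t$ is a binary $N\times t$ matrix. Its columns $\x(1),\dots,\x(t)$ are the {\em codewords}, and its {\em rate} is $\log_2t/N$. The operations $\bigvee$ and $\bigwedge$ act on each coordinate separately. A vector {\em covers} another one if it has a one wherever the other does.

\medskip
\textbf{Definition 1.}\quad A family of codes is {\em explicit} if a deterministic algorithm, given the parameters of a code and an index $j\in[t]$, computes $\x(j)$ in time polynomial in $N$.
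\medskip

At a positive rate $t$ is exponential in $N$, so such an algorithm cannot inspect the whole matrix. This property is often called strong explicitness.

\subsection{Almost Cover-Free Codes}

\textbf{Definition 2.} \cite{dvps}\quad An $s$-set $\cS\subset[t]$ is {\em bad} for $X$ if $\bigvee_{j\in\cS}\x(j)$ covers $\bigwedge_{j\in\cL}\x(j)$ for some $\ell$-set $\cL\subset[t]\setminus\cS$, and {\em good} otherwise. We call $X$ a {\em CF $(s,\ell,\epsilon)$-code} if at most $\epsilon\binom ts$ sets are bad. The {\em capacity} $C(s,\ell)$ is the supremum of the rates at which $\epsilon$ can be made exponentially small in $N$ along a sequence $N\to\infty$.
\medskip

The main result of \cite{dvps} is the random coding bound
\begin{equation}\label{rc}
C(s,\ell)\ge\frac{\ell^\ell}{e^\ell}\cdot\frac{\log_2e}{\ell\,s^\ell}\,(1+o(1)),\qquad \ell\ge2\text{ fixed},\quad s\to\infty .
\end{equation}
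Polyanskii \cite{pol} proved an upper bound that is asymptotically larger by the factor $\ell e/\log_2e$. We shall also let $s$ grow with $t$. The usual shortening argument gives the following benchmark for that case.

\medskip
\textbf{Proposition 1.}\quad {\em Put $s_1\eq\lfloor s/2\rfloor$ and $s_2\eq\lceil s/2\rceil$. Any CF $(s,\ell,1/2)$-code of size $t\ge s+\ell$ has length
$$
N\ge\frac13\binom{s_1+\ell-1}{\ell-1}\left[\log_2\binom{t-s_1-\ell+1}{s_2}-2\right].
$$
Hence $N=\Omega(s^\ell\log t)$ if $\ell$ and $c>0$ are fixed, $s$ is large and $t\ge s^{1+c}$.}

\medskip
\textbf{Proof of Proposition 1.}\quad Choose at random disjoint sets $\cS_1,\cS_2,\cL'$ of sizes $s_1,s_2,\ell-1$. Let $\nu$ count the rows with ones on $\cL'$ and zeros on $\cS_1$. A given row is counted for at most one splitting of a given set $\cS_1\cup\cL'$, so $\Ex\nu\le N/\binom{s_1+\ell-1}{\ell-1}$.

If $\cS_1\cup\cS_2$ is good, then on these $\nu$ rows the vector $\bigvee_{j\in\cS_2}\x(j)$ covers no codeword with index outside $\cS_1\cup\cS_2\cup\cL'$. Its restriction to these rows therefore determines $\cS_2$. So, given $\cS_1$ and $\cL'$, at most $2^\nu$ choices of $\cS_2$ yield a good set. With probability at least $1/3$, at least a quarter of all the choices do. Comparing this with the bound on $\Ex\nu$ gives the claim. $\qquad\square$

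\subsection{Explicit Codes and the Random Coding Bound}

The bound \eqref{rc} does not produce a code. Our question is {\em whether it can be attained by explicit codes}.

For $\ell\ge2$, the deterministic constructions that we know from the literature have $\epsilon=0$; see \cite{dvmt,bg}. The rate of any such construction is $O(s^{-\ell-1}\log s)$ as $t\to\infty$ \cite{d14}, so it misses \eqref{rc} by a factor of order at least $s/\log s$.

More is known for $\ell=1$. The Kautz--Singleton codes \cite{ks} were analyzed for random sets $\cS$ in \cite{br}. Mazumdar \cite{maz} obtained explicit codes of length $O(s\log^2t/\log s)$; see also \cite{bm}. Inan, Kairouz, Wootters and \"Ozg\"ur \cite{ikwo} showed that the Kautz--Singleton codes reach the length $O(s\log t)$ when $s=\Omega(\log^2t)$, and Tran and Scarlett \cite{ts} recently improved the constants for this construction. If $s$ is fixed and $t\to\infty$, however, the rate of the Kautz--Singleton codes tends to zero.

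Let $C_{\rm ex}(s,\ell)$ be the supremum of the numbers $R$ such that, for some $\beta>0$, there is an explicit family of CF $(s,\ell,t^{-\beta})$-codes of all large sizes $t$ and rate at least $R$. Clearly $C_{\rm ex}(s,\ell)\le C(s,\ell)$. Put
$$
\kappa_\ell\eq\max_{\lambda>0}\ \lambda^\ell\ln\frac1{1-e^{-\lambda}} .
$$
Our main result is proved in Section 2.

\medskip
\textbf{Theorem 1.}\quad (Explicit almost CF codes.)\quad {\em Let $\ell\ge1$ be fixed.}

\textbf{Claim 1.}\quad {\em For any fixed $\beta>0$ and $\eta>0$, there are a number $s_0$ and an explicit family that contains, for all $s\ge s_0$ and all $t\ge s+\ell$, a CF $(s,\ell,t^{-\beta})$-code of size $t$ and length}
\begin{equation}\label{len}
N\le(1+\eta)\,\frac{\ell+\beta}{\kappa_\ell}\,s^\ell\ln t .
\end{equation}

\textbf{Claim 2.}\quad {\em As $s\to\infty$,}
\begin{equation}\label{ex}
C_{\rm ex}(s,\ell)\ge\kappa_\ell\cdot\frac{\log_2e}{\ell\,s^\ell}\,(1+o(1)).
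\end{equation}

Taking $\lambda=\ell$ shows that $\kappa_\ell>\ell^\ell/e^\ell$, so \eqref{ex} exceeds \eqref{rc}. For example, $\kappa_2=0.585\ldots$, while $4/e^2=0.541\ldots$. This gain comes from using hyperplanes as rows, and it is available to a random choice as well. The point of the theorem is that no randomness is needed. For $\ell=1$ we have $\kappa_1=\ln^22$, which gives explicit codes of rate $(1+o(1))\ln2/s$ with no condition relating $s$ to $\log t$. By Proposition 1, the length \eqref{len} has the optimal order whenever $t\ge s^{1+c}$.

The number $s_0$ and the degree of the polynomial running time depend on $\ell,\beta,\eta$. We have not optimized them, and we claim nothing for small $s$.

\subsection{Almost Cover-Free Designs}

A {\em superset} $\p$ is an unordered family of $s$ disjoint $\ell$-subsets of $[t]$, called {\em complexes}. When the rows of $X$ are used as group tests, the {\em outcome} of $\p$ is
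$$
\rr(\p,X)\eq\bigvee_{P\in\p}\ \bigwedge_{j\in P}\x(j).
$$

\textbf{Definition 3.} \cite{dvps}\quad A superset is {\em bad} if another superset has the same outcome. We call $X$ a {\em CF $(s,\ell,\epsilon)$-design} if the fraction of bad supersets is at most $\epsilon$. The capacity $\hat C(s,\ell)$ is defined as in Definition 2.
\medskip

Malyutov \cite{mal} proved that $\hat C(s,1)=1/s$. In \cite{dvps} it is shown that $\hat C(s,\ell)\le1/(s\ell)$, and equality is conjectured. Designs are regarded there as impractical, because exhaustive decoding takes about $t^{s\ell}$ steps. Section 3 is devoted to

\medskip
\textbf{Theorem 2.}\quad (Explicit almost CF designs.)\quad {\em Fix $s\ge1$, $\ell\ge1$ and $0<R<1/(s\ell)$. For some $\beta>0$ there is an explicit family of CF $(s,\ell,t^{-\beta})$-designs of all large sizes $t$ and rate at least $R$. A deterministic algorithm recovers all but a fraction $t^{-\beta}$ of the supersets from their outcomes in time polynomial in $N$. In particular, $\hat C(s,\ell)=1/(s\ell)$.}
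\medskip

Here the degree of the polynomial depends on $s,\ell,R$. The value of the capacity is in line with the general theory of screening designs \cite{mm}; we derive it directly.

\subsection{Origins of the Method}

Dual distance and algebraic geometry codes were applied to the case $\ell=1$ in \cite{maz,bm}. Exponential moments of the overlap with a random codeword were used in \cite{ikwo}. Lines of finite planes serve as tests for hidden pairs in \cite{abkrs}. Our inner map lists the powers of a polynomial modulo an irreducible one, as in the codes of Parvaresh and Vardy \cite{pv}. We use it to put points in general position, in the manner of Erd\H os's construction in \cite{roth} and of Bshouty's testers \cite{bsh}. Conditional expectations were used to build group tests in \cite{pr}, and list recovery was used to decode them in \cite{inr}.

The main difficulty in Theorem 1 is the following. A union bound over $\cL$ needs probabilities below $t^{-\ell}$, whereas a random codeword of a fixed code has no nonempty event of probability below $1/t$. Lemma 3 below shows that each codeword nevertheless has almost the same exponential moments as a truly random one. This is enough to retain the exact constant after $s$ steps.

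\section{Proof of Theorem 1}

\textbf{Proof of Claim 1.}\quad Throughout this proof and the proofs of Lemmas 2 and 3, the number $s$ is sufficiently large. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $s\to\infty$ and are {\em uniform in $t$}.

\medskip
{\em Layers.} Choose rational numbers $\lambda>0$ and $\sigma\in(0,1)$ so that $\theta\eq1-(1-\sigma)e^{-\lambda}$ satisfies $\lambda^\ell\ln(1/\theta)>\kappa_\ell/(1+\eta)$. Then there is a rational $A$ with
\begin{equation}\label{A}
\frac{\ell+\beta}{\ln(1/\theta)}<A<(1+\eta)\frac{(\ell+\beta)\lambda^\ell}{\kappa_\ell}.
\end{equation}
Let $q$ be the least prime not less than $s/\lambda$. Then $q=(1+o(1))s/\lambda$ and $(1-1/q)^s\to e^{-\lambda}$.

A {\em hyperplane} means an affine hyperplane of $\F_q^\ell$. There are $q(q^\ell-1)/(q-1)$ hyperplanes, and any $\ell$ points lie in one of them. A map $\varphi:[t]\to\F_q^\ell$ defines a {\em layer}. This is a block of rows indexed by the hyperplanes, in which the row $H$ has a one in column $j$ if and only if $\varphi(j)\in H$. Our code consists of $(1+o(1))A\ln t$ layers, so \eqref{len} follows from \eqref{A}. It remains to choose the maps.

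\medskip
{\em Construction for $t\ge q^{48}$.} Put $d\eq\lfloor\log_qt\rfloor$ and define an even number $m$ as follows. If $d<q^{5/4}$, let $m\eq4$. Otherwise write $d=q^{\nu+\gamma}$ with an integer $\nu\ge1$ and $1/4\le\gamma<5/4$, and let
$$
m\eq4\quad\text{if }\gamma<3/4,\qquad m\eq2\lceil\sqrt q\,\rceil\quad\text{if }\gamma\ge3/4 .
$$
The second value serves only to fit the available lengths of algebraic geometry codes. Fix an integer $B\ge340\,\ell A\ln(1/\sigma)$ and put
$$
Q\eq q^m,\qquad M\eq Bm,\qquad k\eq\lfloor d/m\rfloor,\qquad \tau\eq\lceil k/4\rceil,\qquad n\eq\lceil A\ln t/M\rceil .
$$
Then $M=O(\sqrt q)$, $k\ge12$, $\tau\ge3$ and $Q^k\le t<Q^{k+1}$. Consequently,
\begin{equation}\label{nk}
\frac{A\ln q}{B}\le\frac nk\le\frac{4A\ln q}{B},\qquad nM=(1+o(1))A\ln t .
\end{equation}

Represent $\F_Q$ as $\F_q[Z]/(f)$. An irreducible polynomial $f$ of degree $m$ can be found deterministically in time polynomial in $q$ and $m$ \cite{shoup}. For $\xi\in\F_Q$, let $\langle\xi\rangle\in\F_q[Z]$ be its representative of degree less than $m$. Regard each $\alpha\in[M]$ as an element of $\F_q$ and define
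$$
\pi_\alpha(\xi)\eq\bigl(\langle\xi\rangle(\alpha),\ \langle\xi^2\rangle(\alpha),\ \dots,\ \langle\xi^\ell\rangle(\alpha)\bigr)\in\F_q^\ell .
$$
The lemmas of this section are proved in the Appendix.

\medskip
\textbf{Lemma 1.}\quad {\em 1) For distinct $\xi_0,\dots,\xi_\ell\in\F_Q$, there are at most $\ell m$ values $\alpha\in[M]$ for which $\pi_\alpha(\xi_0),\dots,\pi_\alpha(\xi_\ell)$ lie in a common hyperplane.

2) If $\xi$ is uniform in $\F_Q$, then for any $J\subset[M]$ and any hyperplanes $H_\alpha$, $\alpha\in J$,}
$$
\Pr\{\pi_\alpha(\xi)\in H_\alpha\text{ for all }\alpha\in J\}\le q^{-|J|}+\ell q^{-m/2}.
$$

A list of words in $\F_Q^n$ has {\em strength} $\tau$ if any $\tau$ coordinates of a random word from the list are independent and uniform.

\medskip
\textbf{Lemma 2.}\quad {\em There are words $\cc(j)=(c_1(j),\dots,c_n(j))\in\F_Q^n$, $j\in[t]$, each computable in time polynomial in $s$ and $\log t$, with the following properties. Any two of them agree in at most $2k$ positions. After at most $\sqrt t$ of them are set aside, the remaining list has strength $\tau$.}
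\medskip

The code $X$ consists of the $nM$ layers given by the maps
\begin{equation}\label{code}
\varphi_{i,\alpha}(j)\eq\pi_\alpha(c_i(j)),\qquad i\in[n],\quad\alpha\in[M].
\end{equation}
It is explicit by Lemma 2.

\medskip
{\em Error probability.} Fix an $\ell$-set $\cL\subset[t]$. Let $I_0$ be the set of positions $i$ at which the symbols $c_i(j)$, $j\in\cL$, are distinct, and put $\Omega\eq I_0\times[M]$. By Lemma 2, $|I_0|\ge n-\ell^2k$. So \eqref{nk} gives $|\Omega|=(1+o(1))A\ln t$.

For each $(i,\alpha)\in\Omega$ choose a hyperplane $H_{i,\alpha}$ containing $\varphi_{i,\alpha}(\cL)$. Put $T(j)\eq\varnothing$ for $j\in\cL$, and
$$
T(j)\eq\{(i,\alpha)\in\Omega:\ \varphi_{i,\alpha}(j)\in H_{i,\alpha}\}\qquad\text{for }j\notin\cL .
$$
The conjunction of the codewords of $\cL$ has a one in every chosen row. Therefore, if $\cS$ is bad because of $\cL$, then $\bigcup_{j\in\cS}T(j)=\Omega$.

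\medskip
\textbf{Lemma 3.}\quad {\em Let $j$ be uniform in $[t]$. For any $U\subset\Omega$ and $1\le z\le1/\sigma$,}
$$
\Ex\,z^{|T(j)\cap U|}\le\Gamma\left(1+\frac{z-1}q\right)^{|U|},\qquad \Gamma\eq\bigl(1+q^{-6/5}\bigr)^{n+2}.
$$

Let $j_1,\dots,j_s$ be independent and uniform in $[t]$. For $0\le v\le s$, put
$$
U_v\eq\Omega\setminus\bigl(T(j_1)\cup\dots\cup T(j_v)\bigr),\qquad
\theta_v\eq1-(1-\sigma)(1-1/q)^{s-v}.
$$
Then $\sigma\le\theta_v<1$ and $\theta_v+(1-\theta_v)/q=\theta_{v-1}$. Lemma 3 with $U=U_{v-1}$ and $z=1/\theta_v$ gives
$$
\Ex\left[\theta_v^{|U_v|}\,\middle|\,j_1,\dots,j_{v-1}\right]
\le\Gamma\left(\theta_v+\frac{1-\theta_v}q\right)^{|U_{v-1}|}
=\Gamma\,\theta_{v-1}^{|U_{v-1}|}.
$$
Since $s=O(q)$, we have $\Gamma^s=e^{o(n)}=t^{o(1)}$. Also $\theta_0\to\theta$. Hence
$$
\Pr\{U_s=\varnothing\}\le\Ex\,\theta_s^{|U_s|}\le\Gamma^s\theta_0^{|\Omega|}=t^{-A\ln(1/\theta)+o(1)},
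$$
uniformly in $\cL$. The indices $j_1,\dots,j_s$ are distinct with probability at least $1/2$, and in that case they form a uniform $s$-set. Summing over $\cL$ and using \eqref{A}, we see that the fraction of bad sets is at most
$$
2\,t^{\ell-A\ln(1/\theta)+o(1)}\le t^{-\beta}.
$$

{\em Construction for $t<q^{48}$.} Now $t$ is polynomial in $s$, and we can afford to compute the whole matrix. Take $D\eq\lceil A\ln t\rceil$ layers. To each $\ell$-tuple of points assign the first hyperplane that contains it. Let $\Phi$ count the pairs $(\cS,\cL)$ of disjoint sets, of sizes $s$ and $\ell$, such that in every layer the image of $\cS$ meets the hyperplane assigned to the image of $\cL$. There are at most $\Phi$ bad sets. If all values of all the maps are independent and uniform, then
$$
\Ex\,\Phi\le\binom ts t^\ell\bigl(1-(1-1/q)^s\bigr)^D\le\binom ts t^\ell\theta^D\le\binom ts t^{-\beta}.
$$
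Fix the values one at a time, layer after layer, never increasing the conditional expectation of $\Phi$. The result is a CF $(s,\ell,t^{-\beta})$-code.

To compute a conditional expectation, sum over $\cL$ and average over the undetermined values of the current map on $\cL$. Each later layer contributes the factor $1-(1-1/q)^s$. For the current and finished layers, apply inclusion--exclusion over the sets $J$ of layers in which $\cS$ misses the hyperplane. The expected number of sets $\cS$ that miss it in all layers of $J$ is the $s$-th elementary symmetric function of the corresponding probabilities for the single elements $j\notin\cL$. Each of these probabilities is $0$, $1$ or $1-1/q$. There are at most $2^D=s^{O(1)}$ sets $J$, so the computation takes time $s^{O(1)}$. $\qquad\square$

\medskip
\textbf{Proof of Claim 2.}\quad By Claim 1,
$$
\liminf_{s\to\infty}s^\ell C_{\rm ex}(s,\ell)\ge\frac{\kappa_\ell\log_2e}{(1+\eta)(\ell+\beta)}
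$$
for all $\beta,\eta>0$. Let $\beta$ and $\eta$ tend to zero. $\qquad\square$

\section{Proof of Theorem 2}

In this section $s,\ell,R$ are fixed and $t\to\infty$. The letters $Q,k,n$ are defined afresh. The inner code is supplied by the next lemma, which is proved in the Appendix.

\medskip
\textbf{Lemma 4.}\quad {\em For any rational $R_1\in(0,1/(s\ell))$ there is $c\in(0,1)$ such that, for all large $Q$, a CF $(s,\ell,Q^{-c})$-design of size $Q$ and length $\lceil\log_2Q/R_1\rceil$ can be constructed deterministically in time $Q^{O(1)}$.}
\medskip

The outer code is a folded Reed--Solomon code. Let $F$ be a finite field of characteristic $2$ with a primitive element $\omega$, and let $k\le n$ and $wn<|F|$. A polynomial over $F$ of degree less than $wk$ gives a word of length $n$. Its $i$-th symbol is the $w$-tuple of the values at $\omega^{(i-1)w},\dots,\omega^{iw-1}$. Any $k$ symbols determine the word, and in a random word they are independent and uniform.

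We use the following list recovery theorem \cite{gr,gw}. {\em For any $L\ge1$ and $\delta>0$ there is $w$ such that, given sets $\Lambda_1,\dots,\Lambda_n$ of at most $L$ symbols each, all words whose $i$-th symbol lies in $\Lambda_i$ for at least $k+\delta n$ values of $i$ can be listed deterministically in time $|F|^{O(1)}$.}

\medskip
{\em Construction.} Choose rational numbers $R_1<1/(s\ell)$ and $\delta\in(0,1/5)$ with $(1-3\delta)R_1>R$. Take $w$ as above for $L=s\ell$. Let $|F|$ be the least power of two exceeding $w\log_2t$, and put
$$
Q\eq|F|^w,\qquad k\eq\lceil\log_Qt\rceil,\qquad n\eq\lceil k/(1-3\delta)\rceil .
$$
For large $t$ we have $wn<|F|$. Replace each symbol by the corresponding codeword of the design from Lemma 4, and keep the first $t$ of the $Q^k$ resulting words. The rate tends to $(1-3\delta)R_1>R$. The family is explicit because $Q=(\log t)^{O(1)}$.

\medskip
{\em Decoding.} The outcome consists of $n$ blocks. If exactly one inner superset produces the $i$-th block, let $\Lambda_i$ be the set of its $s\ell$ symbols. Otherwise let $\Lambda_i\eq\varnothing$. List the outer words that match these sets in at least $(1-\delta)n$ positions. If there are exactly $s\ell$ such words, try all their groupings into complexes and return one that has the observed outcome. All this takes time polynomial in $N$.

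\medskip
{\em Error probability.} First draw the $s\ell$ members of the complexes independently from all $Q^k$ words. Call a position {\em faulty} if their symbols there are not distinct or form a bad inner superset. This has probability at most $(s\ell)^2/Q+Q^{-c}\le Q^{-c/2}$. Any $k$ positions are independent, and $\lceil\delta n\rceil\le k$. Therefore
\begin{equation}\label{e1}
\Pr\{\text{at least $\delta n$ positions are faulty}\}\le2^nQ^{-c\delta n/2}.
\end{equation}

Call an outer word {\em spurious} if it was not drawn, but in each of at least $(1-2\delta)n$ positions it agrees with some drawn word. Assign each of these positions to one such drawn word. Every drawn word receives fewer than $k$ positions. For a fixed assignment of this kind, the selected symbols are independent and uniform. They extend to an outer word with probability at most $Q^{k-(1-2\delta)n}\le Q^{-\delta n}$. Thus
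\begin{equation}\label{e2}
\Pr\{\text{a spurious word exists}\}\le(s\ell+1)^nQ^{-\delta n}.
\end{equation}

Suppose that neither event occurs. At a position that is not faulty, $\Lambda_i$ consists of the symbols of the drawn words. So the list consists exactly of the drawn words, and any such position rules out all wrong groupings. Hence the decoder succeeds.

Since $t>Q^{k-1}$, the drawn words are distinct and belong to the first $t$ words with probability at least $Q^{-s\ell}/2$. Given this, they form a uniform superset. By \eqref{e1} and \eqref{e2}, the decoder fails on a fraction at most $t^{-\beta}/2$ of the supersets, for some $\beta>0$. In any class of two or more supersets with a common outcome, it fails on at least half. So the fraction of bad supersets is at most $t^{-\beta}$.

As $R<1/(s\ell)$ was arbitrary, $\hat C(s,\ell)\ge1/(s\ell)$. The opposite inequality is part of Theorem 2 of \cite{dvps}. $\qquad\square$

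\section{Appendix}

\textbf{Proof of Lemma 1.}\quad 1) Let $\Delta\in\F_q[Z]$ be the determinant with rows $(1,\langle\xi_u\rangle,\dots,\langle\xi_u^\ell\rangle)$, $0\le u\le\ell$. Modulo $f$ it is the Vandermonde determinant of distinct elements of $\F_Q$, so $\Delta\ne0$. Its degree is less than $\ell m$. If the points $\pi_\alpha(\xi_u)$ lie in a common hyperplane, then $\Delta(\alpha)=0$.

2) Suppose first that $|J|\le m$. The map $\zeta\mapsto\langle\zeta\rangle(\alpha)$ is $\F_q$-linear, so it equals ${\rm Tr}(\omega_\alpha\zeta)$ for some $\omega_\alpha\in\F_Q$. By interpolation, the elements $\omega_\alpha$, $\alpha\in J$, are linearly independent over $\F_q$. Let $H_\alpha$ have the equation $\sum_{v=1}^\ell u_{\alpha,v}y_v=b_\alpha$, where not all $u_{\alpha,v}$ vanish. With a nontrivial additive character $\chi$ of $\F_q$, the probability in question equals
$$
q^{-|J|}\sum_{\mu\in\F_q^J}\chi\Bigl(-\sum_{\alpha\in J}\mu_\alpha b_\alpha\Bigr)\,\Ex\,\chi\bigl({\rm Tr}\,G_\mu(\xi)\bigr),\qquad
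G_\mu(\xi)\eq\sum_{v=1}^\ell\Bigl(\sum_{\alpha\in J}\mu_\alpha u_{\alpha,v}\omega_\alpha\Bigr)\xi^v .
$$
If $\mu\ne0$, linear independence gives $1\le\deg G_\mu\le\ell<q$.

Weil's bound \cite[Theorem 5.38]{ln} states that $|\sum_{\xi\in\F_Q}\chi({\rm Tr}\,G(\xi))|\le(\deg G-1)\sqrt Q$ when $\deg G$ is positive and prime to the characteristic. So the probability is at most $q^{-|J|}+(\ell-1)q^{-m/2}$. If $|J|>m$, apply this to an $m$-subset of $J$ and note that $q^{-m}\le q^{-m/2}$. $\qquad\square$

\medskip
\textbf{Proof of Lemma 2.}\quad Consider a function field of genus $g$ with distinct rational places $P_\infty,P_1,\dots,P_n$. Let $\mathcal C(u)$ be the linear code obtained by evaluating the Riemann--Roch space of $uP_\infty$ at $P_1,\dots,P_n$. These codes are nested. For $2g-2<u<n$, the code $\mathcal C(u)$ has dimension $u+1-g$, its distinct words agree in at most $u$ positions, and it has strength $u+1-2g$ \cite[Section 2.2]{sti}. These properties persist when the field of scalars is extended.

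We need such codes over $\F_Q$ with $g\le k/8$. If $d<q^{5/4}$, then $n\le Q$ by \eqref{nk}, and we take Reed--Solomon codes, for which $g=0$.

Otherwise we use the $\nu$-th field of the Garcia--Stichtenoth tower over $\F_{q^2}\subset\F_Q$ \cite{gs}. It has genus less than $q^\nu$ and at least $q^\nu(q-1)$ rational places besides the place at infinity. Generator matrices of its codes $\mathcal C(u)$ can be computed deterministically in time polynomial in $q^{\nu+1}$ \cite{shum}. Our choice of $m$ gives
$$
q^{\nu+1/4}/5\le k\le q^{\nu+3/4}.
$$
Hence $g\le k/8$, and $n\le q^\nu(q-1)$ by \eqref{nk}. Also $q^{\nu+1}\le qk$, so the running time is polynomial in $s$ and $\log t$.

In both cases put $\mathcal C_1\eq\mathcal C(k+g)$ and $\mathcal C_0\eq\mathcal C(\lfloor k/2\rfloor+g-1)$. The code $\mathcal C_1$ has $Q^{k+1}>t$ words, any two of which agree in at most $2k$ positions. Its subcode $\mathcal C_0$ has $Q^{\lfloor k/2\rfloor}\le\sqrt t$ words. The strength of $\mathcal C_0$ is at least $\lfloor k/2\rfloor-k/8\ge\tau$, because $k\ge12$.

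Extend a basis of $\mathcal C_0$ to a basis of $\mathcal C_1$. Let the coefficients of $\cc(j)$ in this basis be the $Q$-ary digits of $j-1$, least significant first, read as elements of $\F_Q$. The $t$ words then consist of full cosets of $\mathcal C_0$ and at most one incomplete coset. Set the latter aside. A union of full cosets has strength $\tau$. $\qquad\square$

\medskip
\textbf{Proof of Lemma 3.}\quad Put $\varepsilon\eq q^{-6/5}$ and $y\eq q^{1/20}$. For $i\in I_0$ and $\xi\in\F_Q$, define
$$
T_i(\xi)\eq\{\alpha\in[M]:\ \pi_\alpha(\xi)\in H_{i,\alpha}\},\qquad a_i(\xi)\eq\min\{|T_i(\xi)|,\,m\}.
$$
Call a position $i\in I_0$ {\em active} for $j$ if $a_i(c_i(j))\ge1$. Let $I(j)\subset I_0$ consist of $\tau$ positions with the largest values $a_i(c_i(j))$, and let $W(j)$ be the sum of these $\tau$ values. We first show that
\begin{equation}\label{top}
z^{|T(j)|}\le y^{W(j)}\qquad\text{for every }j\in[t].
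\end{equation}

This is trivial for $j\in\cL$, so let $j\notin\cL$. At no more than $2k\ell\le8\ell\tau$ positions, $c_i(j)$ coincides with a symbol of a word of $\cL$. At these positions $|T_i|=M=Ba_i$, so together they contribute at most $8\ell B\,W(j)$ to $|T(j)|$. At every other position of $I_0$, part 1 of Lemma 1 gives $|T_i|\le\ell m$, and hence $|T_i|\le\ell a_i$. These positions contribute at most $(\ell n/\tau)W(j)$. By \eqref{nk},
$$
|T(j)|\le\Bigl(8\ell B+\frac{\ell n}\tau\Bigr)W(j)\le\frac{17\,\ell A\ln q}B\,W(j).
$$
Since $z\le1/\sigma$, the choice of $B$ gives \eqref{top}.

We now split the indices $j$ into three classes and bound the contribution of each class to $\Ex\,z^{|T(j)\cap U|}$. Below, $\xi$ is uniform in $\F_Q$.

\medskip
{\em 1) The words set aside in Lemma 2.} We have $W(j)\le m\tau\le mk$, so $y^{W(j)}\le t^{1/20}$. By \eqref{top}, this class contributes at most $t^{-1/2+1/20}\le\varepsilon$.

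\medskip
{\em 2) The remaining words with at least $\tau$ active positions.} For such a word, all positions of $I(j)$ are active. Part 2 of Lemma 1 gives
\begin{align*}
\Ex\bigl[y^{a_i(\xi)}\,\mathbf 1\{a_i(\xi)\ge1\}\bigr]
&\le\sum_{u=1}^my^u\binom Mu\bigl(q^{-u}+\ell q^{-m/2}\bigr)\\
&\le\frac{2yM}q+\ell\bigl(2^Byq^{-1/2}\bigr)^m=O\bigl(q^{-9/20}\bigr).
\end{align*}
Apply \eqref{top}, sum over the possible sets $I(j)$, and use the strength $\tau$. Since $n/\tau=O(\ln q)$ and $\tau\ge3$, this class contributes at most
$$
\Bigl(\frac{en}\tau\,O\bigl(q^{-9/20}\bigr)\Bigr)^\tau\le q^{-2\tau/5}\le\varepsilon .
$$

{\em 3) The remaining words with fewer than $\tau$ active positions.} Put $U^{(i)}\eq\{\alpha:(i,\alpha)\in U\}$ and $\psi_i(\xi)\eq z^{|T_i(\xi)\cap U^{(i)}|}-1\ge0$. For a word of this class, fewer than $\tau$ of the numbers $\psi_i(c_i(j))$ are nonzero. Therefore
$$
z^{|T(j)\cap U|}\le\prod_{i\in I_0}\bigl(1+\psi_i(c_i(j))\bigr)=\sum_{I\subset I_0,\ |I|<\tau}\ \prod_{i\in I}\psi_i(c_i(j)).
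$$
The last sum is nonnegative for every $j$. Its average over the list of strength $\tau$ is at most $\prod_{i\in I_0}(1+\Ex\,\psi_i(\xi))$. By part 2 of Lemma 1,
$$
1+\Ex\,\psi_i(\xi)=\sum_{J\subset U^{(i)}}(z-1)^{|J|}\Pr\{J\subset T_i(\xi)\}
\le\Bigl(1+\frac{z-1}q\Bigr)^{|U^{(i)}|}+\ell q^{-m/2}z^M .
$$
The last term is at most $\ell(\sigma^{-B}q^{-1/2})^m\le\varepsilon$, because $m\ge4$. So this class contributes at most $(1+\varepsilon)^n(1+(z-1)/q)^{|U|}$.

The sum of the three contributions is at most $(1+\varepsilon)^{n+2}(1+(z-1)/q)^{|U|}$. $\qquad\square$

\medskip
\textbf{Proof of Lemma 4.}\quad Let $\rho\eq1-2^{-1/s}\le1/2$. Take a random row whose entries equal one independently with probability $p\eq\rho^{1/\ell}$. Let $r$ and $r'$ be the outcomes of distinct supersets $\p$ and $\p'$ in this row. Both are uniform bits, so $\Pr\{r=r'\}=2\Pr\{r=r'=0\}$. Let $V$ be the set of elements that occur in both supersets, and put $b\eq s\ell-|V|$. We claim that
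\begin{equation}\label{agree}
\Pr\{r=r'\}\le2^{-b/(s\ell)}.
\end{equation}

Let $\zeta$ and $\zeta'$ be the conditional probabilities of $r=0$ and of $r'=0$, given the entries on $V$. The two outcomes are conditionally independent, so
$$
\Pr\{r=r'=0\}=\Ex\,\zeta\zeta'\le\sqrt{\Ex\,\zeta^2\ \Ex\,\zeta'^2}.
$$
The complexes of $\p$ are disjoint. With $u_P\eq|P\setminus V|/\ell$, we therefore have
$$
\Ex\,\zeta^2=\prod_{P\in\p}\bigl(1-2\rho+\rho^{1+u_P}\bigr).
$$
The function $(1-\rho)^{1+u}-\rho^{1+u}$ equals $1-2\rho$ at $u=0$ and at $u=1$. Its derivative has the sign of
$$
\ln(1-\rho)+\Bigl(\frac\rho{1-\rho}\Bigr)^{1+u}\ln\frac1\rho,
$$
which is nonincreasing in $u$. So the function is at least $1-2\rho$ on $[0,1]$. It follows that $\Ex\,\zeta^2\le(1-\rho)^{s+b/\ell}=2^{-1-b/(s\ell)}$. The same holds for $\zeta'$, and \eqref{agree} is proved.

For $b=0$ we still have $\Pr\{r=r'\}<1$, because a row whose ones form a single complex of $\p\setminus\p'$ distinguishes the two supersets.

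Choose $R_2\in(R_1,1/(s\ell))$. Up to relabeling there are finitely many pairs $(\p,\p')$. So we can replace $p$ by a nearby rational number and still have $\Pr\{r=r'\}\le2^{-bR_2}$ for $b\ge1$, and $\Pr\{r=r'\}\le2^{-c_0}$ for $b=0$, with some $c_0>0$.

Now take $\lceil\log_2Q/R_1\rceil$ independent rows of length $Q$. For given $\p$ and $b$ there are $O(Q^b)$ supersets $\p'$. The expected number of supersets $\p'\ne\p$ with the same outcome as $\p$ is therefore
$$
O\Bigl(Q^{-c_0/R_1}+\sum_{b=1}^{s\ell}Q^{-b(R_2/R_1-1)}\Bigr)\le Q^{-c}
$$
for some $c\in(0,1)$ and all large $Q$.

Fix the entries one at a time, never increasing the conditional expectation of the number of ordered pairs of distinct supersets with equal outcomes. This expectation is a sum of at most $Q^{2s\ell}$ products over the rows, and each factor depends on at most $2s\ell$ entries. It can thus be computed in time $Q^{O(1)}$. The final matrix is a CF $(s,\ell,Q^{-c})$-design. $\qquad\square$

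\end{document}
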